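# The Sample Size of Robust Sampled Convex Programs for a Given Central Distribution

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the robust sampled convex program (RSCP) as an approximation of a chance constrained program with $n$ variables, risk level $\epsilon$, and a Prokhorov ambiguity set of radius $r>0$. The bound of Tseng, Bitar, and Tang calls for order $(n+\ln\beta^{-1})/(\epsilon-r)$ samples at confidence $1-\beta$, and is vacuous for $r\ge\epsilon$. For the same program, we prove a violation bound that depends on the central distribution. Suppose that this distribution is doubling at scale $r$, that no ball of radius $r$ has mass above $1/4$, and that $\beta\le1/4$. We then determine the worst-case sample size for that particular distribution, up to factors in the sample size and in $\epsilon-r$ that depend only on the doubling constant. If, in addition, all balls of radius $r$ have mass of order $\kappa$, then order $\kappa^{-1}\ln(n/\beta)$ samples suffice, even for $r\ge\epsilon$. Separately, for the Euclidean norm, $r<\epsilon$, and bounded densities with bounded support in $\mathbb R^m$, we show that $n$ can be replaced by a quantity of order $r^{-m}(\epsilon-r)^{-(m-1)/2}$. This order is optimal over that class when $r$ and $\epsilon-r$ are small.**

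***Index Terms*—Ambiguous chance constraints, scenario approach, Prokhorov metric, sample complexity.**

## I. Introduction

Consider the *ambiguous chance constrained program* (ACCP)

$$\begin{aligned}\text{minimize}\quad&c^\top x\\ \text{subject to}\quad&x\in\mathcal X,\qquad \mathbb P\{f(x,\delta)\le0\}\ge1-\epsilon\quad\forall\,\mathbb P\in\mathcal P.\end{aligned}\tag{1}$$

The set $\mathcal X\subseteq\mathbb R^n$ is closed and convex, and the uncertain parameter $\delta$ ranges over a Borel set $\Delta\subseteq\mathbb R^m$. The function $f$ is closed and convex in $x$, and Borel in $\delta$. The ambiguity set $\mathcal P$ is the Prokhorov ball of radius $r$ around a known distribution $\mathbb P_0$.

Erdoğan and Iyengar [1] proposed to approximate (1) by drawing $N$ samples from $\mathbb P_0$ and enforcing the constraint on a ball of radius $r$ around each. The result is a *robust sampled convex program* (RSCP). Tseng, Bitar, and Tang [2] treated each ball as a single convex constraint and applied the scenario bound of [3], [4]. They showed that $2(n+\ln\beta^{-1})/(\epsilon-r)$ samples make the solution feasible for (1) with probability at least $1-\beta$. This requirement is linear in $n$ and diverges as $\epsilon\downarrow r$. As they point out, their bound says nothing for $r\ge\epsilon$.

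That reduction leaves a feature of the RSCP unused. If a decision violates the constraint at one point, then every sample within distance $r$ of that point excludes the decision. We quantify this effect in terms of the masses that $\mathbb P_0$ gives to balls of radius $r$. Since $\mathbb P_0$ is known, these masses are available before sampling.

### A. Contribution and Organization

In Section II, Proposition 1 gives a violation bound for an arbitrary central distribution. Our main result is Proposition 2. For every central distribution that is doubling at scale $r$ and whose balls have mass at most $1/4$, it bounds the required sample size from above and below by the same explicit function. The two bounds agree up to constant factors in the value of the function and in its risk argument, and they cover $r\ge\epsilon$.

In Section III, we drop the doubling condition and find the optimal order over a class of bounded densities on a Euclidean ball. We conclude in Section IV. All proofs are in the Appendix.

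### B. Notation

Fix a norm on $\mathbb R^m$. We write $B_r(z)$ for the closed ball of radius $r$ around $z$, and $E^{[r]}:=\bigcup_{z\in E}B_r(z)$. Throughout, $r>0$, $0\le\epsilon<1$, and

$$\eta:=\max\{\epsilon-r,0\},\qquad b:=\ln\beta^{-1}.$$

We write $u\vee v:=\max\{u,v\}$ and $[u]_+:=u\vee0$. The symbol $\asymp$ denotes equality up to constant factors. Measures are completed and are extended by zero outside $\Delta$. Events defined through optimal solutions are assumed measurable, as is customary.

## II. Robust Sampled Convex Programs

### A. Ambiguity Set

Let $A^\gamma$ be the set of points of $\Delta$ at distance less than $\gamma$ from $A$. The Prokhorov metric is

$$\rho_p(\mathbb P,\mathbb Q):=\inf\{\gamma>0:\mathbb P\{A\}\le\mathbb Q\{A^\gamma\}+\gamma\ \text{ for all Borel }A\subseteq\Delta\},$$

and $\mathcal P:=\{\mathbb P:\rho_p(\mathbb P,\mathbb P_0)\le r\}$. Denote the feasible set of (1) by $\mathcal X_\epsilon^r$, and let $A(x):=\{z\in\Delta:f(x,z)>0\}$. We use the following standard description of infeasibility, proved in Appendix A.

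**Lemma 1.** Let $x\in\mathcal X$. If $x\notin\mathcal X_\epsilon^r$, then some nonempty compact $E\subseteq A(x)$ satisfies $\mathbb P_0\{E^{[r]}\}>\epsilon-r$. Conversely, if a nonempty finite $E\subseteq A(x)$ satisfies this inequality, then $x\notin\mathcal X_\epsilon^r$.

### B. The Sampled Program

Let $\delta_1,\dots,\delta_N$ be independent samples from $\mathbb P_0$, where $N\ge1$. The RSCP is

$$\begin{aligned}\text{minimize}\quad&c^\top x\\ \text{subject to}\quad&x\in\mathcal X,\qquad f(x,z)\le0\quad\forall\,z\in\Delta\cap\textstyle\bigcup_{i=1}^NB_r(\delta_i).\end{aligned}\tag{2}$$

**Assumption 1.** Whatever the sample in $\Delta^N$, the feasible set of (2) has nonempty interior, and (2) has exactly one minimizer, denoted by $\hat x_N^r$.

The result to be improved is the following [2, Proposition 1 and Corollary 1].

**Theorem 1.** Let $N\ge n$ and $r<\epsilon$, and let Assumption 1 hold. Then

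$$\mathbb P_0^N\{\hat x_N^r\notin\mathcal X_\epsilon^r\}\le\sum_{i=0}^{n-1}\binom Ni\eta^i(1-\eta)^{N-i}.$$

The right-hand side is at most $\beta$ if $N\ge2(n+b)/\eta$.

The sum is printed in [2] with lower limit $1$. The correct limit is $0$, as in [3].

### C. Probabilistic Guarantees for RSCP

Partition $\Delta$ into countably many Borel *cells* $Q_j$ of diameter at most $r$, and put

$$p_j:=\mathbb P_0\{Q_j\},\qquad w_j:=\mathbb P_0\{Q_j^{[r]}\}.$$

Call numbers $s_j\ge0$ *admissible scores* if $\sum_{j\in V}s_j\ge1$ for every nonempty index set $V$ with $\sum_{j\in V}w_j>\epsilon-r$. One admissible choice is $s_j=\min\{1,w_j/\eta\}$, read as $1$ when $\eta=0$.

**Proposition 1.** Let Assumption 1 hold, and let $(s_j)$ be admissible. Fix $\theta>0$, $\alpha\in(0,1)$, and $\lambda\in[0,1)$, and define

$$v_j:=\Big[e^{\theta s_j}-1-\frac\lambda\alpha\big(e^{\alpha Np_j}-1\big)\Big]_+.$$

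Then

$$\mathbb P_0^N\{\hat x_N^r\notin\mathcal X_\epsilon^r\}\le\frac{e^{-\theta}}{(1-\alpha)(1-\lambda)^{n+1}}\prod_j\big(1+e^{-Np_j}v_j\big).\tag{3}$$

The proof is in Appendix B. The proposition needs no assumption beyond those of Theorem 1, so the smaller of the two bounds may be used whenever that theorem applies.

The dimension enters (3) only through $(1-\lambda)^{n+1}$. Taking $\lambda$ of order $1/n$ makes this factor a constant, while $v_j$ still vanishes once $Np_j$ exceeds a multiple of $\ln(1+n)$. The next corollary, proved in Appendix C, makes this precise.

**Corollary 1.** Let Assumption 1 hold and $0<\beta\le1/2$. Suppose that $p_j\ge\kappa>0$ and $w_j\le\bar\kappa$ for all $j$. Put $s:=\min\{1,\bar\kappa/\eta\}$, with $s=1$ if $r\ge\epsilon$. Then $\mathbb P_0^N\{\hat x_N^r\notin\mathcal X_\epsilon^r\}\le\beta$ whenever

$$N\ge\frac{2\ln(1+4ns)+12\,s\ln\beta^{-1}}{\kappa}.$$

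Such a partition exists whenever $\Delta$ is compact and equals the support of $\mathbb P_0$. The Voronoi partition in Appendix D is an example.

### D. Sample Size Requirements

Fix $\Delta,\mathbb P_0,r,\epsilon,\beta$, and $n$. Call a sample size $N$ *sufficient* if $\mathbb P_0^N\{\hat x_N^r\notin\mathcal X_\epsilon^r\}\le\beta$ for every program $(\mathcal X,c,f)$ in $n$ variables that satisfies Assumption 1. Let $N^\star$ be the least positive integer from which on all sample sizes are sufficient, with $N^\star=\infty$ if there is none.

**Assumption 2 (doubling at scale $r$).** There is $L\ge1$ such that

$$0<\mathbb P_0\{B_{2r}(z)\}\le L\,\mathbb P_0\{B_{r/4}(z)\}\qquad\forall\,z\in\Delta.$$

This holds whenever $\Delta$ is compact and equals the support of $\mathbb P_0$. It also holds on $\Delta=\mathbb R^m$ for every positive density whose logarithm is Lipschitz.

Define the *ball mass profile*

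$$\mu(t):=\mathbb P_0\big\{z\in\Delta:\mathbb P_0\{B_r(z)\}\le t\big\}.$$

For $a\ge0$, with $\sup\emptyset:=0$, let

$$F(a):=\sup_{t>0:\ \mu(t)>a}\left\{\frac1t\ln\Big(1+\frac{\min\{nt,\mu(t)\}}{a\vee t}\Big)+\frac{\ln\beta^{-1}}{a\vee t}\right\}.\tag{4}$$

**Proposition 2.** Let Assumption 2 hold and $0<\beta\le1/4$. Then

$$N^\star\le\Big\lceil128L^3\,F\Big(\frac{\eta}{2L}\Big)\Big\rceil.$$

If also $\mathbb P_0\{B_r(z)\}\le1/4$ for all $z\in\Delta$, then

$$N^\star\ge\frac{F(48L\eta)}{200L}.$$

The lower bound already holds for linear programs.

The two bounds are proved in Appendices D and E. Since $\ln(1+u)\le u$, we have $F(a)\le(n+b)/a$ for $a>0$, which is the order given by Theorem 1. The following cases, treated in Appendix F, show how much smaller $F$ can be.

**Corollary 2.** Let all hypotheses of Proposition 2 hold.

(a) If $\kappa\le\mathbb P_0\{B_r(z)\}\le L\kappa$ for all $z\in\Delta$, and $48L\eta<1$, then, with constants depending only on $L$,

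$$N^\star\asymp\frac1\kappa\ln\Big(1+\frac{\min\{n\kappa,1\}}{\eta\vee\kappa}\Big)+\frac{\ln\beta^{-1}}{\eta\vee\kappa}.$$

(b) If $\Delta=\mathbb R^m$ and $\mathbb P_0$ has density proportional to $e^{-\|\delta\|}$, then

$$N^\star\asymp\big(\min\{n,\ln^{m-1}(1/\eta)\}+\ln\beta^{-1}\big)/\eta.$$

(c) If $\Delta=\mathbb R^m$ and $\mathbb P_0$ has density proportional to $(1+\|\delta\|)^{-m-\nu}$, where $\nu>0$, then

$$N^\star\asymp\big(\min\{n,\eta^{-m/\nu}\}+\ln\beta^{-1}\big)/\eta.$$

In (b) and (c), $\eta$ is positive and sufficiently small, and the constants depend only on $m$, $r$, $\nu$, and the norm.

Part (a) includes densities bounded above and away from zero on a convex body $\Delta$, for small $r$. In that case $\kappa\asymp r^m$, and $L$ does not depend on $r$.

### E. Comparison with the Literature

Table I compares Corollary 2(a) with Theorem 1.

**TABLE I.** Order of the sample size under the hypotheses of Corollary 2(a), for fixed $\beta$ and $L$.

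| Regime | Theorem 1 | $N^\star$ |
|---|---|---|
| $r\ge\epsilon$ | no guarantee | $\kappa^{-1}\ln(1+\min\{n,1/\kappa\})$ |
| $0<\eta\le\kappa$ | $n/\eta$ | $\kappa^{-1}\ln(1+\min\{n,1/\kappa\})$ |
| $\eta>\kappa$, $\ n\le\eta/\kappa$ | $n/\eta$ | $n/\eta$ |
| $\eta>\kappa$, $\ \eta/\kappa<n\le1/\kappa$ | $n/\eta$ | $\kappa^{-1}\ln(1+n\kappa/\eta)$ |
| $\eta>\kappa$, $\ n>1/\kappa$ | $n/\eta$ | $\kappa^{-1}\ln(1/\eta)$ |

The gain is unbounded as $n\kappa/\eta$ grows. Since $1/\kappa$ and $L$ are typically exponential in $m$, it mainly concerns programs with many variables and few uncertain parameters, or with $\epsilon$ near or below $r$. The third row shows that no gain in order is possible in the remaining regime.

Recent certificates for scenario decisions, including under perturbations and distribution shift [5]–[7], are distribution-free. They depend on a count of samples observed after solving the program, whereas our bounds are fixed before sampling and use $\mathbb P_0$. Sample sizes independent of $n$ have been obtained by restricting the form of $f$ [8], or by replacing the sampled program with a calibrated robust program [9]. We change neither $f$ nor the program. Ball masses are used in [10] to compare scenario and robust optimal values, through the binomial bound of Theorem 1.

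The counting step behind Proposition 1 is a variant of Clarkson's bound on local minima of arrangements [11]. It is applied in the manner of the sampling lemmas of [12], [13]. The choice $\lambda=0$ ignores convexity and gives an occupancy bound of the kind familiar from the missing mass problem [14].

Even the better of such a bound and Theorem 1 can have the wrong order. In Corollary 2(a), take $\eta=\kappa$ and $n=\lceil\ln\kappa^{-1}\rceil$. Theorem 1, and any bound valid for all $n$, then require order $\kappa^{-1}\ln\kappa^{-1}$ samples or more, while $N^\star\asymp\kappa^{-1}\ln\ln\kappa^{-1}$.

## III. Central Distributions with Bounded Density

Assumption 2 fails when $\Delta$ extends well beyond the support of $\mathbb P_0$. A ball may then cut an arbitrarily small piece from the support. We now allow this.

In this section the norm is Euclidean and $r<\epsilon$. Fix $D\ge r$ and $\Lambda\ge1$, and write $B_D:=B_D(0)$. Let $\mathcal D$ be the class of distributions on $\Delta$ with a density that vanishes outside $B_D$ and is at most $\Lambda/\mathrm{vol}(B_D)$. Put

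$$H:=(D/r)^m(\Lambda/\eta)^{(m-1)/2}.$$

The symbols $c_m,C_m$ denote positive constants that depend only on $m$ and may change between occurrences.

### A. Probabilistic Guarantees

**Proposition 3.** Let $\mathbb P_0\in\mathcal D$. Outside an event of probability at most $\exp(C_mH-\eta N/16)$, every feasible point of (2) belongs to $\mathcal X_\epsilon^r$. Neither convexity nor Assumption 1 is needed.

The proof is in Appendix G. The implied rate for $\eta$ is $N^{-2/(m+1)}$. This rate is known for convex hulls under bounded densities [15], and for $r$-convex hulls of samples from smooth planar sets [16]. Proposition 3 places no condition on the shape of the support.

The proof combines a separation count, in the spirit of [17], with the forward and backward martingale argument of [18] and a volume inequality of Kneser [19].

### B. Sample Size Requirements

**Proposition 4.** Let $\Delta=B_D$, $D\ge12r$, $\Lambda\ge2$, $0<\eta\le c_m$, and $0<\beta\le1/4$. Then, with constants depending only on $m$,

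$$\sup_{\mathbb P_0\in\mathcal D}N^\star\asymp\frac{\min\{n,H\}+\ln\beta^{-1}}{\epsilon-r}.$$

The upper bound follows from Theorem 1 and Proposition 3. The lower bound is proved in Appendix H.

## IV. Conclusion

With a positive ambiguity radius, the sample size needed by the RSCP depends on the central distribution. Under the hypotheses of Proposition 2, the ball mass profile describes this dependence up to constants, including when $r\ge\epsilon$.

We have not optimized the dependence on $L$. Without doubling, our matching bounds concern a class of distributions rather than each of its members. A characterization for every central distribution, including the Gaussian, is left open.

## Appendix

### A. Proof of Lemma 1

If $x\notin\mathcal X_\epsilon^r$, inner regularity gives $\mathbb P\in\mathcal P$ and a compact $E\subseteq A(x)$ with $\mathbb P\{E\}>\epsilon$. For every $\gamma>r$ we have $\mathbb P\{E\}\le\mathbb P_0\{E^\gamma\}+\gamma$. Since $E^\gamma\downarrow E^{[r]}\cap\Delta$ as $\gamma\downarrow r$, the first claim follows.

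For the converse, move each point of $E^{[r]}$ to a nearest point of $E$. Also move mass $\min\{r,1-\mathbb P_0\{E^{[r]}\}\}$ from the complement of $E^{[r]}$ into $E$. Call the resulting law $\mathbb P$. At most mass $r$ travels farther than $r$, so $\mathbb P\{A\}\le\mathbb P_0\{A^\gamma\}+r$ for all Borel $A$ and all $\gamma>r$. Hence $\mathbb P\in\mathcal P$, and $\mathbb P\{E\}=\min\{1,\mathbb P_0\{E^{[r]}\}+r\}>\epsilon$. ∎

### B. Proof of Proposition 1

We use Frankl's skew two-families theorem [20]: if finite sets satisfy $|T_i|\le n$, $|G_i|\le k$, and $T_i\cap G_i=\emptyset$ for $1\le i\le q$, and $T_i\cap G_{i'}\ne\emptyset$ whenever $i'<i$, then $q\le\binom{n+k}{k}$.

Say that $x$ *violates* a cell if the cell meets $A(x)$. The ball of radius $r$ around any point of a cell contains that cell. Hence, if $x$ violates a cell, it fails the robust constraint generated by every point of the cell. Let $\mathcal V$ index the cells violated by $\hat x_N^r$. These cells contain no sample.

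*Step 1: a deterministic count.* Fix points $d_1,\dots,d_{N+M}\in\Delta$. For a set $I$ of $M$ indices, let $x_I$ solve (2) on the other $N$ points. Call $I$ *$k$-removable* if its points occupy exactly $k$ cells, all violated by $x_I$. We claim that at most $\binom{n+k}k$ sets are $k$-removable.

For such a set, let $G_I$ index its $k$ cells. These cells contain none of the other $N$ points, so $G_I$ determines $I$. For each occupied cell $Q_j$, let $C_j$ be the convex set of $x\in\mathcal X$ that satisfy the robust constraints of all points $d_i\in Q_j$. Then

$$x_I\in C_j\iff j\notin G_I,$$

and $x_I$ is the unique minimizer over $\bigcap_{j\notin G_I}C_j$. In particular, distinct $k$-removable sets have distinct solutions.

Order these solutions lexicographically by $(c^\top x,x_1,\dots,x_n)$. Let $Y_I$ be the convex hull of the solutions preceding $x_I$. Every point of $Y_I$ strictly precedes $x_I$, so uniqueness gives

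$$Y_I\cap\bigcap_{j\notin G_I}C_j=\emptyset.$$

By Helly's theorem, some subfamily of at most $n+1$ of these sets has empty intersection. It includes $Y_I$, because the other sets all contain $x_I$. Let $T_I$ index its remaining members. Then $|T_I|\le n$ and $T_I\cap G_I=\emptyset$. Each preceding solution $x_{I'}$ lies outside some $C_j$ with $j\in T_I$, so $T_I\cap G_{I'}\ne\emptyset$. Frankl's theorem proves the claim.

*Step 2: a generating function.* Given $\delta_1,\dots,\delta_N$, let $\pi(M,k)$ be the probability that $M$ further independent samples all fall in cells of $\mathcal V$ and occupy exactly $k$ cells. It vanishes for $M<k$. Exchangeability and Step 1 give

$$\frac{N^M}{M!}\,\mathbb E\,\pi(M,k)\le\binom{N+M}{M}\mathbb E\,\pi(M,k)\le\binom{n+k}k.$$

By the multinomial formula, for $u,v\ge0$,

$$\sum_{M,k}\pi(M,k)\frac{u^M}{M!}v^k=\prod_{j\in\mathcal V}\big(1+v(e^{up_j}-1)\big).$$

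Take $u=\alpha N$ and $v=\lambda/\alpha$, and write $g_j:=1+\frac\lambda\alpha(e^{\alpha Np_j}-1)$. Then

$$\mathbb E\prod_{j\in\mathcal V}g_j\le\sum_{k\ge0}\binom{n+k}k\Big(\frac\lambda\alpha\Big)^k\sum_{M\ge k}\alpha^M=\frac1{(1-\alpha)(1-\lambda)^{n+1}}=:\Gamma.\tag{5}$$

This holds for every sampling law on $\Delta$, with that law's cell masses.

*Step 3: empty cells.* Since $e^{\theta s_j}\le g_j+v_j$,

$$\exp\Big(\theta\sum_{j\in\mathcal V}s_j\Big)\le\sum_{G\text{ finite}}\mathbf 1\{G\subseteq\mathcal V\}\prod_{j\in G}v_j\prod_{j\in\mathcal V\setminus G}g_j.$$

The event $G\subseteq\mathcal V$ requires the cells of $G$ to be empty, which has probability at most $\prod_{j\in G}e^{-Np_j}$. Conditionally on their being empty, the samples are independent with a common law under which each other cell has mass at least $p_j$. By (5), the conditional mean of $\prod_{j\in\mathcal V\setminus G}g_j$ is at most $\Gamma$. Summing over $G$ gives

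$$\mathbb E\exp\Big(\theta\sum_{j\in\mathcal V}s_j\Big)\le\Gamma\prod_j\big(1+e^{-Np_j}v_j\big).$$

If $\hat x_N^r\notin\mathcal X_\epsilon^r$, Lemma 1 shows that $\mathcal V\ne\emptyset$ and $\sum_{j\in\mathcal V}w_j>\epsilon-r$. Hence $\sum_{j\in\mathcal V}s_j\ge1$, and Markov's inequality gives (3). ∎

### C. Proof of Corollary 1

Take $\alpha=1/2$, $\lambda=b/(n+1+b)$, and $\theta=4b$. Then $(1-\lambda)^{-n-1}\le e^b$ and $2\le e^b$. For any admissible scores, the right-hand side of (3) is therefore at most $\beta$ if

$$\sum_je^{-Np_j}v_j\le b.\tag{6}$$

Using $e^u-1\le ue^u$, we have

$$1+\frac{e^{\theta s_j}-1}{2\lambda}\le e^{4bs_j}\big(1+2s_j(n+1+b)\big)\le e^{6bs_j}(1+4ns_j).$$

Consequently,

$$Np_j\ge2\ln(1+4ns_j)+12bs_j\quad\Longrightarrow\quad v_j=0.\tag{7}$$

The constant scores $s_j=s$ are admissible, and the corollary follows. ∎

### D. Proof of the Upper Bound in Proposition 2

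*Cells.* Choose a maximal set $\{y_j\}\subseteq\Delta$ with pairwise distances greater than $r/2$. Let $Q_j$ be its Voronoi cells in $\Delta$, with ties broken by index. Then $B_{r/4}(y_j)\cap\Delta\subseteq Q_j\subseteq B_{r/2}(y_j)$, so Assumption 2 gives $0<w_j\le Lp_j$.

Let $t_j$ be the integer power of two in $[Lp_j,2Lp_j)$. Every $z\in Q_j$ satisfies

$$\mathbb P_0\{B_r(z)\}\le w_j\le t_j.\tag{8}$$

*Scores.* Put $a:=\eta/(2L)$. Call a cell *light* if $\mu(t_j)\le a$. By (8), the light cells lie in a nested union of sets of mass at most $a$. Their weights $w_j$ therefore sum to at most $La=\eta/2$.

Set $s_j:=0$ for light cells and $s_j:=t_j/(a\vee t_j)$ for the others. If $\eta=0$, no cell is light and all scores equal one. If $\eta>0$ and $\sum_{j\in V}w_j>\eta$, the cells of $V$ that are not light have $\sum t_j>\eta/2\ge a$. In both cases the scores are admissible.

*Verification of (6).* Use the parameters of Appendix C. Let $N\ge128L^3F(a)$, and put $K:=64L^2$. Light cells have $v_j=0$. For any other cell, (4) gives

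$$Np_j\ge\frac{Nt_j}{2L}\ge K\big(\ln(1+\xi_j)+bs_j\big),\qquad\xi_j:=\frac{\min\{nt_j,\mu(t_j)\}}{a\vee t_j}.\tag{9}$$

If $nt_j\le\mu(t_j)$, then $\xi_j=ns_j$, and (7) gives $v_j=0$.

Group the remaining cells by their common value $t_j=t$. Within a nonempty group, $\xi_j$ equals $\xi:=\mu(t)/(a\vee t)$. Since $\mu(t)>a$ and $\mu(t)\ge p_j>t/(2L)$, we have $\xi\ge1/(2L)$. Thus (9) implies

$$u_t:=\frac{Nt}{2L}\ge K\ln\Big(1+\frac1{2L}\Big)\ge\frac K{4L}.$$

By (8), the masses $p_j$ in the group sum to at most $\mu(t)$, so its scores sum to at most $2L\xi$. By (9), $u_t/2\ge\ln(1+\xi)+4bs_j$. Hence

$$e^{-Np_j}v_j\le4bs_j\,e^{4bs_j-u_t}\le\frac{4bs_j}{1+\xi}\,e^{-u_t/2}.$$

The group contributes at most $8Lb\,e^{-u_t/2}\le8Lb/u_t$ to the sum in (6). The values of $t$ are distinct powers of two, so $\sum_t1/u_t\le8L/K$. The total is at most $64L^2b/K=b$. ∎

### E. Proof of the Lower Bound in Proposition 2

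**Lemma 2.** Let $\beta\le1/4$ and $0<t\le1/4$. Suppose that finitely many balls of radius $r$, centered in $\Delta$, are pairwise disjoint up to $\mathbb P_0$-null sets. Suppose that each has mass at most $t$ and that their total mass is $S>24\eta$. Then every sufficient $N$ satisfies

$$100N\ge\frac1t\ln(1+\xi)+\frac b{\bar\eta},\qquad\bar\eta:=\eta\vee t,\quad\xi:=\frac{\min\{nt,S\}}{\bar\eta}.$$

*Proof.* Given disjoint groups $E_1,\dots,E_k$ of centers, with $k\le n$, consider the program with $\mathcal X=[0,2]^n$, $c=(1,\dots,1)$, and

$$f(x,z)=1-x_i\ \text{ for }z\in E_i,\qquad f(x,z)=-1\ \text{ otherwise}.$$

It satisfies Assumption 1. For $i\le k$, its solution has $x_i=1$ if $E_i^{[r]}$ contains a sample, and $x_i=0$ otherwise. By Lemma 1, the solution is infeasible for (1) whenever the unsampled sets $E_i^{[r]}$ have total mass greater than $\eta$.

First take a single group whose balls have total mass in $(\eta,\eta+t]$. Since $\bar\eta\le1/4$, sufficiency gives $\beta\ge(1-2\bar\eta)^N\ge e^{-4\bar\eta N}$. Thus

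$$4N\ge b/\bar\eta\ge1/\bar\eta.\tag{10}$$

It remains to show that $96N\ge t^{-1}\ln(1+\xi)$. If $\min\{nt,S\}\le24t$, this follows from (10). We may therefore assume $n>24$ and $S>24\bar\eta$.

Put $u:=t\vee(6\bar\eta/n)$, so that $u\le\bar\eta$. Greedy grouping produces $k:=\min\{n,\lfloor S/(2u)\rfloor\}$ groups, each of mass in $[u,2u]$. Moreover,

$$q:=\frac{ku}{3\bar\eta}\ge\frac{\min\{nu,S/4\}}{3\bar\eta}\ge2.$$

Let $Z$ count the unsampled groups, and let $\ell:=\lfloor\eta/u\rfloor+1$. The solution is infeasible if $Z\ge\ell$. The indicators summed in $Z$ have nonpositive covariances, so $\operatorname{Var}Z\le\mathbb EZ$.

If $\mathbb EZ\ge2\ell-1$, then $\mathbb EZ-(\ell-1)\ge(\mathbb EZ+1)/2\ge\sqrt{\mathbb EZ}$. Cantelli's inequality would then give $\mathbb P_0^N\{Z\ge\ell\}\ge1/2$, contradicting sufficiency. Therefore

$$ke^{-4uN}\le k(1-2u)^N\le\mathbb EZ<2\ell-1\le3\bar\eta/u,$$

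and so $N\ge(\ln q)/(4u)$.

If $u=t$, then $q\ge\xi/12$. Hence $\ln q\ge\frac12\ln(1+q)\ge\frac1{24}\ln(1+\xi)$, as required. If $u>t$, then $N\ge n\ln2/(24\bar\eta)$, which suffices because $t^{-1}\ln(1+\xi)\le n/\bar\eta$. ∎

We now prove the lower bound. When $\mu(t)$ is replaced by $1$, the expression in (4) is nonincreasing in $t$. Indeed, multiplying $t$ by $C\ge1$ multiplies the fraction inside the logarithm by at most $C$, and

$$\ln(1+Cu)\le C\ln(1+u)\qquad(u\ge0).\tag{11}$$

Since $\mu(1/4)=1$, it suffices to consider $t\le1/4$ with $\mu(t)>48L\eta$.

In the set $\{z\in\Delta:\mathbb P_0\{B_r(z)\}\le t\}$, choose a maximal subset with pairwise distances greater than $2r$. The balls of radius $2r$ around these points cover the set. The balls of radius $r$ are disjoint and, by Assumption 2, have total mass at least $\mu(t)/L$. Finitely many of them have total mass $S\ge\mu(t)/(2L)>24\eta$.

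By Lemma 2 and (11), for every sufficient $N$ the expression in (4), at this $t$ and at $a=48L\eta$, is at most $200LN$. Taking the supremum over $t$ completes the proof. ∎

### F. Proof of Corollary 2

In (a), $\mu(t)=0$ for $t<\kappa$, and $\mu(L\kappa)=1$. For the upper bound, replace $\mu(t)$ by $1$ in the expression in (4) and use the monotonicity just shown. For the lower bound, take $t=L\kappa$. By (11), constant factors in $\eta$ and $\kappa$ change the result only by constant factors.

In (b) and (c), the logarithm of the density is Lipschitz, so $\mathbb P_0\{B_r(z)\}$ is comparable to the density at $z$. Radial integration gives, for $0<t\le1$,

$$\mu(t)\asymp t\ln^{m-1}(e/t)\quad\text{in (b)},\qquad\mu(t)\asymp t^{\nu/(m+\nu)}\quad\text{in (c)}.$$

Let $J$ denote $\ln^{m-1}(1/\eta)$ in (b) and $\eta^{-m/\nu}$ in (c). If $\mu(t)>\eta/(2L)$, these estimates give $\mu(t)/t=O(J)$. The upper bounds follow from $\ln(1+u)\le u$.

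For the lower bounds, the same estimates provide $t$ with $\mu(t)>48L\eta$ and $\mu(t)=O(\eta)$. Then $t=O(\eta)$ and $\mu(t)/t\asymp J$. The fraction inside the logarithm in (4) is bounded, so the logarithm is comparable to that fraction. This gives the stated orders. ∎

### G. Proof of Proposition 3

Put $\sigma:=\eta/(2m3^m\Lambda)$ and $r':=(1-\sigma)r$. Let $U_i$ be the set of $u\in B_D$ for which some $z\in\mathbb R^m$ satisfies

$$\|z-u\|\le r',\qquad\|z-\delta_l\|>r\quad\text{for all }l\le i.$$

The sequence $M_i:=\mathbb P_0\{U_i\}$ is nonincreasing.

*Step 1: reduction to $M_N$.* For compact $E$, Kneser's inequality reads

$$\mathrm{vol}(E^{[r']})\ge(1-\sigma)^m\,\mathrm{vol}(E^{[r]}).$$

For finite $E$, it follows by contracting each Voronoi cell toward its site. For compact $E$, apply the finite case to a $\zeta$-net with outer radius $r+\zeta$, and let $\zeta\downarrow0$.

Suppose that a feasible point $x$ of (2) lies outside $\mathcal X_\epsilon^r$, and take $E\subseteq A(x)$ from Lemma 1. Intersecting $E$ with $B_{D+r}$ does not change $\mathbb P_0\{E^{[r]}\}$, so we may assume $E^{[r]}\subseteq B_{3D}$. Then

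$$\mathbb P_0\{E^{[r]}\setminus E^{[r']}\}\le\Lambda3^mm\sigma=\eta/2.$$

Feasibility puts every point of $E$ at distance greater than $r$ from every sample. Hence $E^{[r']}\cap B_D\subseteq U_N$, and the event $\mathcal E:=\{M_N>\eta/2\}$ occurs.

*Step 2: counting exposed points.* In a finite list of points of $B_D$, call $d_l$ *exposed* if some $z_l$ is within distance $r'$ of $d_l$ and farther than $r$ from all other entries. To each exposed point attach the ellipsoid

$$\{y:\|y-d_l\|+\|y-z_l\|\le r\}\subseteq B_{2D}.$$

These ellipsoids are disjoint, since a common point of two of them would give $\|d_l-z_k\|+\|d_k-z_l\|\le2r$. Each has one semi-axis of length $r/2$ and $m-1$ semi-axes of length at least $r\sqrt\sigma/2$. Comparing volumes, the number of exposed points is at most

$$h:=(4D/r)^m\sigma^{-(m-1)/2}=C_mH.$$

*Step 3: concentration.* Let $I_i:=\mathbf 1\{\delta_i\in U_{i-1}\}$ and $T:=\sum_{N/2<i\le N}I_i$. Given the past, $I_i$ has mean $M_{i-1}$. Thus $\prod_{N/2<i\le N}2^{-I_i}/(1-M_{i-1}/2)$ has mean one, which gives

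$$\mathbb E[\mathbf 1_{\mathcal E}\,2^{-T}]\le(1-\eta/4)^{N/2}\le e^{-\eta N/8}.$$

Next condition on the multiset $\{\delta_1,\dots,\delta_i\}$ and on $\delta_{i+1},\dots,\delta_N$. These determine $I_{i+1},\dots,I_N$. By exchangeability and Step 2, the conditional probability of $I_i=1$ is at most $h/i$. Conditioning successively,

$$\mathbb E\,2^T\le\prod_{N/2<i\le N}(1+h/i)\le e^h.$$

The Cauchy–Schwarz inequality now gives $\mathbb P_0^N\{\mathcal E\}\le e^{h/2-\eta N/16}$. ∎

### H. Proof of the Lower Bound in Proposition 4

Fix $\tau\in(0,1]$. Choose at least $c_m(D/r)^m$ points $y\in B_{D/4}$ with pairwise distances greater than $5r$. Choose at least $c_m\tau^{-(m-1)/2}$ unit vectors $e$ with pairwise distances at least $3\sqrt\tau$. For each pair $(y,e)$, consider the ball $B_r(y+2re)\subseteq B_{D/2}$ and the lens

$$W_{y,e}:=B_r(y+2re)\cap B_{(1+\tau)r}(y).$$

If $y+rv\in W_{y,e}$, the parallelogram identity gives

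$$\|v-e\|^2=\tfrac12\|v\|^2+\tfrac12\|v-2e\|^2-1\le\tfrac32\tau.$$

Lenses with the same $y$ are therefore disjoint. Together with the separation of the points $y$, this shows that each ball meets only its own lens.

The lens contains every point $y+r(ue+v')$ with $u\in[1+\tau/4,1+\tau/2]$, $v'\perp e$, and $\|v'\|^2\le\tau/4$. Its volume is thus at least $c_mr^m\tau^{(m+1)/2}$, and the lenses have total volume at least $c_m\tau\,\mathrm{vol}(B_D)$.

Take $\tau=C_m\eta/\Lambda$ with $C_m$ large. For $\eta\le c_m$, we have $\tau\le1$ and $\eta\le1/100$. Let $\mathbb P_0$ spread mass $25\eta$ uniformly over the lenses, and the remaining mass uniformly over $B_D\setminus B_{D/2}$. The choice of $\tau$ and the condition $\Lambda\ge2$ give $\mathbb P_0\in\mathcal D$.

There are $k\ge c_mH$ balls. They are disjoint up to $\mathbb P_0$-null sets, and each has mass $t=25\eta/k\le1/4$. Lemma 2 applies with $S=25\eta$, and here $\bar\eta\le25\eta$ and $\xi\le25$. Since $\ln(1+\xi)\ge\xi/8$ on this range, every sufficient $N$ satisfies

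$$100N\ge\frac{\min\{n,k\}/8+b}{25\eta}.\qquad∎$$
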